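\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Convergence Rates for Piecewise Constant Approximation of the Anisotropic ROF Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact rates at which piecewise constant approximations on rectilinear grids converge to the minimizer of the $\ell^1$-anisotropic Rudin-Osher-Fatemi (ROF) functional, for data in $L^q$, $2\le q\le\infty$, and in every dimension $d$. In terms of the mesh size $h$, the $L^2$ error is $\mathcal O(h^{\frac{q-1}{2q}})$ for $d\le2$ and $\mathcal O(h^{\min\{\frac{q-1}{2q},\frac{q-2}{2}\}})$ for $d\ge3$. This improves the known exponents whenever $d\ge2$ and $2<q<\infty$. We also find the exponents of the $L^p$ errors, of the energy and of the total variation. The last of these has three regimes when $d\ge3$. The upper bounds hold on arbitrary rectilinear grids. In the second part of the paper we construct data with explicitly known continuous and discrete minimizers. They show that none of the exponents can be increased, even for a fixed datum on uniform grids.
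\end{abstract}

\section{Introduction}\label{sec:intro}
The denoising model of Rudin, Osher and Fatemi \cite{ROF} is formulated for functions on a continuum, but it is solved on pixels. This article asks how much is lost in that passage if nothing is known about the datum except its integrability.

\paragraph{The model and its discretization} Let $\Omega\subset\R^d$, $d\ge1$, be a bounded open hyperrectangle with axis-parallel sides, and let $\alpha>0$. For $f\in L^2(\Omega)$ we write $u_f$ for the minimizer over $L^2(\Omega)$ of
\[
E(u;f)=\frac12\norm{u-f}_{L^2}^2+\alpha J(u),\qquad J(u)=\sum_{i=1}^d\abs{D_iu}(\Omega).
\]
Here $J$ is the $\ell^1$-anisotropic total variation, with $J(u)=\infty$ for $u\notin BV(\Omega)$. A \emph{grid} $G$ cuts $\Omega$ into open cells by finitely many hyperplanes orthogonal to the coordinate axes. The longest side of a cell is $h=h(G)$. The functions that are constant on each cell form the space $PCR_G$, and $A_G$ replaces a function by its cell averages. By results of {\L}asica, Moll and Mucha \cite{LMM} and of Kirisits, Setterqvist and Scherzer \cite{KSS}, $u_{A_Gf}$ lies in $PCR_G$. It is therefore the minimizer of $E(\cdot\,;f)$ over that space. We study the errors
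\begin{gather*}
e^p_G(f)=\norm{u_{A_Gf}-u_f}_{L^p},\qquad e^J_G(f)=\abs{J(u_{A_Gf})-J(u_f)},\\
e^E_G(f)=E(u_{A_Gf};f)-E(u_f;f).
\end{gather*}

\paragraph{Known error bounds} Kirisits and Setterqvist \cite[Thm.~5.3, Cor.~5.6]{KS} proved that, for $f\in L^q(\Omega)$ with $2\le q\le\infty$, both $e^2_G(f)$ and $e^J_G(f)$ are $\mathcal O(h^{\frac{q-2}{2(q-1)}})$. For $d=1$ they obtained $\mathcal O(h^{\frac{q-1}{2q}})$. They showed that the $L^2$ rate is optimal for $q=\infty$, and observed that their argument yields no larger exponent for $d\ge2$. On the two-dimensional torus with uniform grids, Dominguez and Milman \cite[Thm.~1.1]{DM} recently bounded the $L^2$ error by $K$-functionals of the datum. Since the minimizer is bounded in the plane, their estimate gives $\mathcal O(h^{1/4})$ for $L^2$ data, and it gives more under additional smoothness. For other discretizations with bounded data see, for example, \cite{BNS,WL}.

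\paragraph{The exact rates} Throughout, $2\le q\le\infty$, $q'$ is the conjugate exponent and $1\le p<\infty$. If $q<d$, we also require $p\le q$, unless stated otherwise. Put
\begin{equation}\label{eq:beta}
\beta_p=\begin{dcases}
\min\Big\{\frac{q-1}{2q-1},\ \frac{q-1}{pq}\Big\},& q\ge d,\\
\min\Big\{\frac{q-1}{2q-1},\ \frac{q-1}{pq},\ \frac{q-p}{p}\Big\},& q<d,
\end{dcases}
\end{equation}
which is read as $\min\{1/2,1/p\}$ for $q=\infty$. Further, put
\[
\beta_E=2\beta_2,\qquad \beta_J=\begin{cases}1/q',&d=1,\\ \beta_{q'},&d\ge2.\end{cases}
\]
By $G_n$ we denote the uniform grid on $(0,1)^d$ with $h=1/n$.

\begin{theorem}\label{thm:main}
Let $(e,\beta)$ be one of the pairs $(e^p,\beta_p)$, $(e^J,\beta_J)$, $(e^E,\beta_E)$.
\begin{enumerate}
\item For every $f\in L^q(\Omega)$ there is a constant $C$ such that $e_G(f)\le Ch(G)^\beta$ for all grids $G$. If $q\ne d$, then $C$ depends only on $\Omega,\alpha,p,q$ and a bound for $\norm f_{L^q}$.
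\item Let $\Omega=(0,1)^d$ and $\alpha=1$. There is $c>0$ such that for all large $n$
\[
\sup_{\norm f_{L^q}\le10}e_{G_n}(f)\ge c\,n^{-\beta}.
\]
\item In the setting of part 2, let $\varepsilon_n>0$ tend to zero. There is a single datum $f$ with $\norm f_{L^q}\le10$ such that $e_{G_n}(f)\ge\varepsilon_nn^{-\beta}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} compares these exponents with the earlier ones. For $d\ge2$ and $2<q<\infty$ both the $L^2$ rate and the total variation rate are strictly improved. For instance, the $L^2$ exponent for $q=3$ rises from $1/4$ to $1/3$. In dimension one the $L^2$ exponent of \cite{KS} turns out to be optimal, while the exponent for the total variation doubles. For $d\ge3$ the $L^2$ rate changes its form at $q=(3+\sqrt5)/2$, and no rate at all holds for $q=2$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
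\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d\ge3$\\ \hline
\cite{KS}, $L^2$ and $J$ & $\frac{q-1}{2q}$ & $\frac{q-2}{2(q-1)}$ & $\frac{q-2}{2(q-1)}$\\
\cite{DM}, $L^2$ (torus) & & $\frac14$ & \\ \hline
exact, $L^2$ & $\frac{q-1}{2q}$ & $\frac{q-1}{2q}$ & $\min\{\frac{q-1}{2q},\frac{q-2}2\}$\\
exact, $J$ & $\frac{q-1}{q}$ & $\min\{\frac{q-1}{2q-1},\frac{(q-1)^2}{q^2}\}$ & $\min\{\frac{q-1}{2q-1},\frac{(q-1)^2}{q^2},q-2\}$
\end{tabular}
\caption{Exponents of $h$ for data in $L^q$.}\label{tab}
\end{table}

\paragraph{Nonlinear test functions} The proof in \cite{KS}, which builds on \cite{BNS}, compares energies and then interpolates $u_f-A_Gu_f$ between $L^1$ and $L^q$. We use instead that the signed power $\abs{u_f}^{q-2}u_f$ has bounded variation, so that large values of $u_f$ oscillate very little. To reach other norms, we test the difference of the two optimality conditions with nonlinear functions of both minimizers.

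Several ingredients are known. The inequality that justifies these tests is the one behind complete accretivity, due to B\'enilan and Crandall \cite{BC}; see also \cite{ACM}. Testing with powers of the solution is an established technique for $1$-Laplace equations, see e.g.\ \cite{LS}. Boundedness of the minimizer for $L^d$ data was proved in the isotropic setting by Bredies, Iglesias and Mercier \cite{BIM}, and it is used for planar error estimates in \cite{DM}. We also note that the exponent $(q-1)/(2q-1)$ occurs in a different problem, regression under noise with $q\le 2$ moments \cite{BM}.

\paragraph{Three obstructions} Each term in \eqref{eq:beta} has its own cause. An oscillation of the datum inside one layer of cells is invisible to $A_G$, but it can displace a jump of the minimizer by $h^{1/q'}$. This produces the second term. Displacing many small jumps at once produces the first. If $q<d$, the minimizer can have peaks of height $1/h$ hidden inside single cells, which produces the third. For the total variation we let the displacement oscillate along the jump. As in \cite{LMM}, minimality is certified by explicit vector fields.

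\paragraph{Outline} Section~\ref{sec:sub} collects properties of the subgradients of $J$. Section~\ref{sec:osc} estimates the oscillation of powers of $u_f$ on the cells of a grid. The error bounds, and with them part 1 of Theorem~\ref{thm:main}, are proved in Section~\ref{sec:upper}. Parts 2 and 3 are proved in Section~\ref{sec:lower}.

\section{Subgradients of the total variation}\label{sec:sub}
Inner products and subdifferentials are those of $L^2(\Omega)$. The functional $J$ is convex, one-homogeneous and lower semicontinuous. Hence $\partial J(0)$ consists of all $\xi$ with $\langle\xi,w\rangle\le J(w)$ for every $w$, and
\[
\partial J(u)=\{\xi\in\partial J(0)\mid\langle\xi,u\rangle=J(u)\}.
\]
We have $u=u_f$ if and only if $f-u\in\alpha\partial J(u)$, and $f\mapsto u_f$ is nonexpansive on $L^2(\Omega)$. For $w\in PCR_G$, $J(w)$ is the sum, over the interior faces of $G$, of the area of the face times the modulus of the jump of $w$ across it. The following facts are taken from \cite[Sec.~4, Thm.~5.1, Rem.~5.2, Thm.~8.5, Rem.~8.6]{KS}.

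\begin{proposition}\label{prop:known}
Let $f,w\in L^2(\Omega)$.
\begin{enumerate}
\item $A_G$ is nonexpansive on $L^r$ for $1\le r\le\infty$, and $J(A_Gw)\le J(w)$. If $w\in L^r$ with $r<\infty$, then $A_Gw\to w$ in $L^r$ as $h\to0$.
\item $u_{A_Gf}$ is the unique minimizer of $E(\cdot\,;f)$ over $PCR_G$.
\item $\norm{u_f}_{L^r}\le\norm g_{L^r}$ for all $g\in f-\alpha\partial J(0)$ and $1\le r\le\infty$. In particular, $\norm{u_f}_{L^r}\le\norm f_{L^r}$.
\end{enumerate}
\end{proposition}

The next lemma is classical in spirit \cite{BC,ACM}. In the present anisotropy it has a short proof.

\begin{lemma}\label{lem:mono}
Let $\xi\in\partial J(u)$ and $\bar\xi\in\partial J(\bar u)$, and let $\psi:\R\to\R$ be nondecreasing and Lipschitz. Then $\langle\xi,\psi(u)\rangle=J(\psi(u))$, and
\[
\langle\xi-\bar\xi,w\rangle\ge0\qquad\text{for } w=\psi(u-\bar u)\text{ and for }w=\psi(u)-\psi(\bar u).
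\]
\end{lemma}
\begin{proof}
We may assume that $\psi$ is $1$-Lipschitz. We claim that for all $v,\bar v\in L^2(\Omega)$
\begin{equation}\label{eq:BC}
J(v-w)+J(\bar v+w)\le J(v)+J(\bar v),\qquad w=\psi(v-\bar v).
\end{equation}
Suppose first that $v,\bar v\in PCR_G$, and let $a,b$ be their jumps across a face. The jump of $w$ is $t(a-b)$ for some $t\in[0,1]$, and $\abs{a-t(a-b)}+\abs{b+t(a-b)}\le\abs a+\abs b$. Summing over the faces gives \eqref{eq:BC}. In general, apply this to $A_Gv$ and $A_G\bar v$, let $h\to0$, and use Proposition~\ref{prop:known} and lower semicontinuity.

For $w=\psi(u-\bar u)$ we have $J(u-w)\ge J(u)-\langle\xi,w\rangle$ and $J(\bar u+w)\ge J(\bar u)+\langle\bar\xi,w\rangle$. Thus \eqref{eq:BC} gives $\langle\xi-\bar\xi,w\rangle\ge0$. Next, \eqref{eq:BC} with $\bar v=0$ yields
\[
J(u)=\langle\xi,u-\psi(u)\rangle+\langle\xi,\psi(u)\rangle\le J(u-\psi(u))+J(\psi(u))\le J(u).
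\]
Hence $\langle\xi,\psi(u)\rangle=J(\psi(u))$, that is, $\xi\in\partial J(\psi(u))$. Likewise $\bar\xi\in\partial J(\psi(\bar u))$. The remaining inequality is the monotonicity of $\partial J$.
\end{proof}

We also need the anisotropic counterpart of \cite[Props.~1, 2]{BIM}. It follows quickly from the universal minimality in part 3 of Proposition~\ref{prop:known}.

\begin{lemma}\label{lem:bdd}
If $f\in L^q(\Omega)$ and $q\ge d$, then $u_f\in L^\infty(\Omega)$. If $q>d$, then $\norm{u_f}_{L^\infty}$ is bounded in terms of $\Omega,\alpha,q$ and a bound for $\norm f_{L^q}$.
\end{lemma}
\begin{proof}
Write $w_\Omega$ for the mean of $w$. The Sobolev-Poincar\'e inequality \cite[Rem.~3.50]{AFP} reads $\norm{w-w_\Omega}_{L^{d'}}\le C_\Omega J(w)$, where $d'$ is conjugate to $d$. Choose $T>0$ so large that $g=\sgn(f)(\abs f-T)_+$ satisfies $\norm g_{L^d}\le\alpha/C_\Omega$. Then
\[
\langle g-g_\Omega,w\rangle=\langle g,w-w_\Omega\rangle\le\alpha J(w)
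\]
for all $w$, so $g-g_\Omega\in\alpha\partial J(0)$. Proposition~\ref{prop:known} gives
\[
\norm{u_f}_{L^\infty}\le\norm{f-g+g_\Omega}_{L^\infty}\le T+\norm f_{L^1}/\abs\Omega.
\]
For $d<q<\infty$ we have $\norm g_{L^d}^d\le T^{d-q}\norm f_{L^q}^q$, so $T$ can be chosen in terms of the stated quantities. For $q=\infty$ use $\norm{u_f}_{L^\infty}\le\norm f_{L^\infty}$.
\end{proof}

\section{Oscillation on rectilinear grids}\label{sec:osc}
Fix a grid $G$. On $\Omega\times\Omega$ consider the measure
\[
d\mu=\sum_R\frac1{\abs R}\one_R(x)\one_R(y)\,dx\,dy,
\]
where $R$ runs over the cells of $G$. Put $\delta w(x,y)=w(x)-w(y)$ and $[w]_r=\norm{\delta w}_{L^r(\mu)}$. Both marginals of $\mu$ are Lebesgue measure, so $[w]_r\le2\norm w_{L^r}$. If $w\in PCR_G$, then $\delta w=0$ $\mu$-almost everywhere. Since $f-A_Gf$ has mean zero on each cell, for $f\in L^q$ and $w\in L^2$ we have
\begin{equation}\label{eq:dual}
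\langle f-A_Gf,w\rangle=\int(f-A_Gf)(x)\,\delta w(x,y)\,d\mu\le\norm{f-A_Gf}_{L^q}[w]_{q'}.
\end{equation}

\begin{lemma}\label{lem:poincare}
$[w]_1\le\frac h2J(w)$ for all $w\in L^2(\Omega)$.
\end{lemma}
\begin{proof}
By part 1 of Proposition~\ref{prop:known} we may assume that $w$ is piecewise constant on a refinement of $G$. For a step function $v$ on $(0,l)$,
\[
\frac1l\int_0^l\!\int_0^l\abs{v(t)-v(t')}\,dt\,dt'\le\frac l2\abs{Dv}((0,l)),
\]
because a jump at $\tau$ separates a set of pairs $(t,t')$ of measure $2\tau(l-\tau)\le l^2/2$. In a cell $R$, pass from $x$ to $y$ one coordinate at a time and apply this inequality along lines. The $i$-th step contributes at most $\frac h2\abs{D_iw}(R)$ to $[w]_1$. Now sum over $i$ and $R$.
\end{proof}

For $s>0$ and $k\in\mathbb N$ let
\[
\phi_s(t)=\abs t^s\sgn t,\qquad\phi_{s,k}(t)=\int_0^t\min\{s\abs\tau^{s-1},k\}\,d\tau.
\]
The functions $\phi_{s,k}$ are odd, nondecreasing and Lipschitz. As $k\to\infty$, $\abs{\phi_{s,k}(a)-\phi_{s,k}(b)}$ increases to $\abs{\phi_s(a)-\phi_s(b)}$. We shall use the elementary inequality
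\begin{equation}\label{eq:elem}
\abs{a-b}^r\le2^{r-1}\abs{\phi_r(a)-\phi_r(b)},\qquad r\ge1.
\end{equation}
The errors will be controlled by the quantities
\[
\omega(s)=[\phi_s(u_f)]_1,\qquad s\ge1.
\]

\begin{proposition}\label{prop:omega}
Let $s\ge1$.
\begin{enumerate}
\item If $0\le\theta\le1$, $r=s+\theta\ge2$ and $f\in L^r(\Omega)$, then $\omega(s)\le2(h/\alpha)^\theta\norm f_{L^r}^r$.
\item If $u_f$ is bounded, then $\omega(s)\le s\norm{u_f}_{L^\infty}^{s-1}J(u_f)\,h$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $u=u_f$. Part 2 follows from $\abs{\delta\phi_s(u)}\le s\norm u_{L^\infty}^{s-1}\abs{\delta u}$ and Lemma~\ref{lem:poincare}. For part 1, Lemma~\ref{lem:mono} gives
\[
\alpha J(\phi_{r-1,k}(u))=\langle f-u,\phi_{r-1,k}(u)\rangle\le\int_\Omega(\abs f-\abs u)_+\abs u^{r-1}\,dx\le\norm f_{L^r}^r.
\]
By Lemma~\ref{lem:poincare} and monotone convergence, $\omega(r-1)\le\frac h{2\alpha}\norm f_{L^r}^r$. We also have $\omega(r)\le2\norm u_{L^r}^r\le2\norm f_{L^r}^r$. Now
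\[
\frac{\omega(s)}s=\int\abs[\Big]{\int_{u(y)}^{u(x)}\abs t^{s-1}\,dt}\,d\mu(x,y)
\]
and $s=\theta(r-1)+(1-\theta)r$. H\"older's inequality, together with $s\le r\le2(r-1)$, yields
\[
\omega(s)\le s\Big(\frac{\omega(r-1)}{r-1}\Big)^\theta\Big(\frac{\omega(r)}r\Big)^{1-\theta}\le(2\omega(r-1))^\theta\,\omega(r)^{1-\theta}.
\]
Inserting the two bounds completes the proof.
\end{proof}

\section{Error bounds}\label{sec:upper}
In this section $f\in L^q(\Omega)$, and we abbreviate
\[
A=A_G,\qquad u=u_f,\qquad\bar u=u_{Af},\qquad\xi=\frac{f-u}\alpha,\qquad\bar\xi=\frac{Af-\bar u}\alpha.
\]
Thus $\xi\in\partial J(u)$, $\bar\xi\in\partial J(\bar u)$ and $\bar u\in PCR_G$.

\begin{theorem}[Error estimates]\label{thm:est}
Let $2-1/q\le p<\infty$ and $s=(p-1)q'$, so that $s\ge1$.
\begin{enumerate}
\item If $p\le q$, then, with $r=\min\{s+1,q\}$,
\begin{equation}\label{eq:est1}
\norm{u-\bar u}_{L^p}^p\le2^p\norm{f-Af}_{L^q}\norm f_{L^r}^{r/q'}\Big(\frac h\alpha\Big)^{\min\{1/q',\,q-p\}}.
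\end{equation}
\item If $q\ge d$, then $u$ is bounded and
\begin{equation}\label{eq:est2}
\norm{u-\bar u}_{L^p}^p\le2^p\norm{f-Af}_{L^q}\big(s\norm u_{L^\infty}^{s-1}J(u)\,h\big)^{1/q'}.
\end{equation}
\end{enumerate}
For $p=2$ the right-hand sides also bound $e^E_G(f)$.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:key}
\norm{u-\bar u}_{L^p}^p\le2^{p-1}\norm{f-Af}_{L^q}\,\omega(s)^{1/q'}.
\end{equation}
Choose
\[
w_k=\begin{cases}\phi_{p-1,k}(u)-\phi_{p-1,k}(\bar u),&p\ge2,\\ \phi_{p-1,k}(u-\bar u),&p<2.\end{cases}
\]
By Lemma~\ref{lem:mono}, $\langle\xi-\bar\xi,w_k\rangle\ge0$. With \eqref{eq:dual} this gives
\begin{equation}\label{eq:test}
\langle u-\bar u,w_k\rangle\le\langle f-Af,w_k\rangle\le\norm{f-Af}_{L^q}[w_k]_{q'}.
\end{equation}
Since $\bar u$ is constant on the cells, it drops out of the estimate for $\delta w_k$. For $p\ge2$, inequality \eqref{eq:elem} with exponent $q'$ gives
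\[
\abs{\delta w_k}^{q'}\le\abs{\delta\phi_{p-1}(u)}^{q'}\le2^{q'-1}\abs{\delta\phi_s(u)}.
\]
For $p<2$, inequality \eqref{eq:elem} with exponent $1/(p-1)$ shows that $\abs{\phi_{p-1}(a)-\phi_{p-1}(b)}\le2^{2-p}\abs{a-b}^{p-1}$. Using $\delta(u-\bar u)=\delta u$ and then \eqref{eq:elem} with exponent $s$, we get
\[
\abs{\delta w_k}^{q'}\le2^{(2-p)q'}\abs{\delta u}^s\le2^{q'-1}\abs{\delta\phi_s(u)}.
\]
In both cases $[w_k]_{q'}\le2^{1/q}\omega(s)^{1/q'}$. The integrand $(u-\bar u)w_k$ in \eqref{eq:test} is nonnegative and increases with $k$. By \eqref{eq:elem} its limit is at least $2^{-(p-2)_+}\abs{u-\bar u}^p$. As $(p-2)_++1/q\le p-1$, we obtain \eqref{eq:key}.

If $p\le q$, then $q-s=q'(q-p)\ge0$, and part 1 of Proposition~\ref{prop:omega} applies with $\theta=\min\{1,q-s\}$. This proves \eqref{eq:est1}. Estimate \eqref{eq:est2} follows from Lemma~\ref{lem:bdd} and part 2 of the same proposition.

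Finally, by Proposition~\ref{prop:known} and orthogonality,
\begin{align*}
e^E_G(f)&\le E(Au;f)-E(u;f)\le\tfrac12\norm{Au-f}_{L^2}^2-\tfrac12\norm{u-f}_{L^2}^2\\
&=\langle f-Af,u\rangle-\tfrac12\norm{u-Au}_{L^2}^2.
\end{align*}
By \eqref{eq:dual} and \eqref{eq:elem} this is at most $2^{1/q}\norm{f-Af}_{L^q}\omega(q')^{1/q'}$, which does not exceed the right-hand side of \eqref{eq:key} for $p=2$.
\end{proof}

We turn to the total variation. In dimension one we use a comparison argument for the taut string description of the minimizer \cite{MG,Gra}.

\begin{proposition}\label{prop:tv}
In every dimension
\begin{equation}\label{eq:tv}
\alpha\abs{J(u)-J(\bar u)}\le2\norm f_{L^q}\norm{u-\bar u}_{L^{q'}}.
\end{equation}
If $d=1$, then, with an absolute constant $C$,
\begin{equation}\label{eq:tv1}
\abs{J(u)-J(\bar u)}\le C\abs\Omega\alpha^{-4}\norm f_{L^2}^4\norm{f-Af}_{L^q}\,h^{1/q'}.
\end{equation}
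\end{proposition}
\begin{proof}
We have $\langle\bar\xi,u-\bar u\rangle\le J(u)-J(\bar u)\le\langle\xi,u-\bar u\rangle$. Both $\alpha\xi$ and $\alpha\bar\xi$ have $L^q$ norm at most $2\norm f_{L^q}$. This proves \eqref{eq:tv}.

Let $\Omega=(a,b)$ and $f\ne0$, and put $z(x)=-\int_a^x\xi$. Testing $\xi\in\partial J(0)$ with $\pm1$ and $\pm\one_{(a,x)}$ shows that $z(b)=0$ and $\abs z\le1$. Moreover, $J(u)=\langle\xi,u\rangle=\int z\,dDu$. So the positive and negative parts of $Du$ are concentrated on $\{z=1\}$ and $\{z=-1\}$, respectively. The same holds for $\bar u$ and $\bar z(x)=-\int_a^x\bar\xi$. Let
\[
V(x)=\int_a^x(u-\bar u),\qquad\Gamma(x)=\int_a^x(f-Af),\qquad\eta=h^{1/q'}\norm{f-Af}_{L^q}.
\]
Then $V=\Gamma+\alpha(z-\bar z)$ and $V(a)=V(b)=0$. Since $\Gamma$ vanishes at the grid points, $\abs\Gamma\le\eta$. We claim that $\abs V\le\eta$. On a component of $\{V>\eta\}$ we would have $z>\bar z$, hence $z>-1$ and $\bar z<1$, hence $V''=Du-D\bar u\ge0$. A convex function that equals $\eta$ at both ends of an interval cannot exceed $\eta$ inside it. Thus $V\le\eta$, and symmetrically $V\ge-\eta$.

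From $E(u;f)\le E(0;f)$ we get $\norm{z'}_{L^2}\le\norm f_{L^2}/\alpha$. The sets $\{z=1\}$, $\{z=-1\}$ and $\{a,b\}$ are therefore at mutual distance at least $r_0=\alpha^2/\norm f_{L^2}^2$. Mollifying the indicators of the $r_0/4$-neighbourhoods of the first two sets, we find $\zeta\in C_c^\infty(\Omega)$ with $\abs\zeta\le1$, $\zeta=\pm1$ on $\{z=\pm1\}$ and $\abs{\zeta''}\le Cr_0^{-2}$. Then
\[
J(u)-J(\bar u)\le\int\zeta\,d(Du-D\bar u)=\int_a^b\zeta''V\,dx\le C\abs\Omega r_0^{-2}\eta.
\]
Since $\norm{Af}_{L^2}\le\norm f_{L^2}$, the same argument with $\bar z$ bounds $J(\bar u)-J(u)$.
\end{proof}

\begin{corollary}[Convergence rates]\label{cor:rates}
Part 1 of Theorem~\ref{thm:main} holds. If $q<\infty$, then in addition $e_G(f)=o(h^\beta)$ as $h\to0$.
\end{corollary}
\begin{proof}
Let $p_0=2-1/q$. For $p\ge p_0$ we have $\frac{q-1}{pq}\le\frac{q-1}{2q-1}$. The rates $\beta_p$ and $\beta_E$ then follow from \eqref{eq:est1} if $q<d$. If $q\ge d$, they follow from \eqref{eq:est2}, Lemma~\ref{lem:bdd} and $2\alpha J(u)\le\norm f_{L^2}^2$. Since $q-p_0=(q-1)^2/q\ge1/q'$, we have $\beta_p=\frac{q-1}{2q-1}$ for all $p\le p_0$. So the case $p<p_0$ reduces to $p=p_0$ by H\"older's inequality. Proposition~\ref{prop:tv} gives the rate $\beta_J$. Every bound contains a positive power of $\norm{f-Af}_{L^q}$, which tends to zero if $q<\infty$.
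\end{proof}

\begin{remark}
The constant in \eqref{eq:est1} does not depend on the dimension, the domain or the shape of the cells. The factor $\norm{f-Af}_{L^q}$ converts any smoothness of $f$ into a better rate. For $d=p=q=2$, estimate \eqref{eq:est2} is the analogue on rectangles of \cite[(1.3)]{DM}.
\end{remark}

\section{Optimality of the rates}\label{sec:lower}
From now on $\Omega=(0,1)^d$, $\alpha=1$ and $h=1/n$. Other values of $\alpha$ are covered by multiplying all data by $\alpha$. We write $\mathbf e_i$ for the coordinate vectors. Jumps across a face orthogonal to $\mathbf e_i$ are taken in the direction of $\mathbf e_i$.

\begin{definition}
A pair $(u,z)$ with $z=(z_1,\dots,z_d)$ is \emph{calibrated} if $u\in PCR_{G_m}$ for some $m$ and the following holds for each $i$.
\begin{enumerate}
\item $z_i$ is absolutely continuous in $x_i$ and vanishes for $x_i\in\{0,1\}$. Moreover, $\partial_iz_i\in L^2(\Omega)$ and $\abs{z_i}\le1$.
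\item On every face orthogonal to $\mathbf e_i$ across which $u$ jumps, $z_i$ equals the sign of the jump almost everywhere.
\end{enumerate}
The \emph{datum} of the pair is $u-\divergence z$.
\end{definition}

\begin{lemma}\label{lem:cal}
If $(u,z)$ is calibrated with datum $f$, then $u_f=u$. If also $u\in PCR_G$, then $u_{A_Gf}=u$.
\end{lemma}
\begin{proof}
Let $w$ be piecewise constant on some grid. Integration along lines turns $-\langle\divergence z,w\rangle$ into the sum, over the faces, of the integral of the normal component of $z$ times the jump of $w$. This sum is at most $J(w)$, with equality for $w=u$. By part 1 of Proposition~\ref{prop:known} the inequality extends to all $w\in L^2(\Omega)$. Hence $f-u\in\partial J(u)$. The second claim follows from part 2 of that proposition.
\end{proof}

To obtain one datum that is bad on infinitely many grids, we work in a class that always leaves room for another perturbation. Let $\mathcal C$ be the set of data $f$ of calibrated pairs $(u,z)$ such that $\norm f_{L^q}<10$ and there are nonempty open intervals $I_0,I_1\subset(0,1)$ with the following properties.
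\begin{itemize}
\item On the slab $S_0=\{x\in\Omega\mid x_1\in I_0\}$, $z=0$ and $u$ is constant.
\item On the slab $S_1=\{x\in\Omega\mid x_1\in I_1\}$, $z=\mathbf e_1$ and $u$ is a constant of modulus less than $1$.
\end{itemize}
The class contains a datum $f_0$ with $u_{f_0}=0$. Indeed, take $u=0$ and $z=\chi(x_1)\mathbf e_1$, where $\chi$ interpolates the values $0,1,1,0,0$ linearly at $0,\frac14,\frac12,\frac34,1$.

\begin{lemma}[Displaced jumps]\label{lem:layers}
Let $f\in\mathcal C$ belong to the pair $(u,z)$, with $u\in PCR_{G_n}$. Let $\lambda>0$, let $\ell$ be a positive odd multiple of $h/2$, and let $N\ge1$ and $0\le K<n$ be integers, with $K=0$ if $d=1$. Assume that $32N\ell\le\abs{I_1}$ and $3\lambda\ell\le2$. Then there is a calibrated pair $(\tilde u,\tilde z)$ with datum $\tilde f=f+\bar w+g+\hat g$ such that the following holds.
\begin{enumerate}
\item The functions $g$, $\hat g$ and $\tilde z-z$ vanish outside the left half of $S_1$. On each side of that half, $\tilde u-u$ is a constant of modulus $N\lambda$.
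\item For $2\le r\le\infty$,
\[
\norm{\bar w}_{L^\infty}\le N\lambda,\qquad\norm g_{L^q}\le6\lambda\ell N^{1/q}h^{-1/q'},\qquad\norm{\hat g}_{L^r}\le8K(4N\ell)^{1/r}.
\]
\item $e^p_{G_n}(\tilde f)\ge\lambda(2N\ell)^{1/p}$ and $e^J_{G_n}(\tilde f)=4NK\lambda\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose midpoints $t_1,\dots,t_N$ of grid intervals, spaced $8\ell$ apart, such that all intervals $[t_j-3\ell,t_j+3\ell]$ lie in the left half of $I_1$. Put $\tau_j=x_1-t_j$.

Let $L=L(x_2)$ be a step function with values in $\{\ell,3\ell\}$ whose jumps are at the $K$ grid points $kh\lfloor n/(K+1)\rfloor$, $1\le k\le K$. Let $\zeta=\zeta(x_2)$ vanish at $0$ and $1$, equal the sign of the jump of $L$ at each of these points, and be affine in between. The nodes of $\zeta$ are at least $1/(2K+2)$ apart, so $\abs{\zeta'}\le8K$. If $K=0$, take $L=\ell$ and $\zeta=0$, and omit all terms involving $y_2$ below. Define
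\begin{gather*}
w=\lambda\sum_j\sgn\tau_j,\qquad\bar w=\lambda\sum_j\sgn(\tau_j)\one_{\{\abs{\tau_j}>L\}},\\
g=\frac{2\lambda L}h\sum_j\sgn(\tau_j)\one_{\{\abs{\tau_j}<h/2\}},\qquad
y_2=-\zeta\sum_j\sgn(\tau_j)\one_{\{\ell<\abs{\tau_j}<3\ell\}},\\
y_1=\lambda L\sum_j\Big[\Big(1-\frac{2\abs{\tau_j}}h\Big)_+-\Big(1-\frac{\abs{\tau_j}}L\Big)_+\Big].
\end{gather*}
Then $\bar w\in PCR_{G_n}$, $w\in PCR_{G_{2n}}$, $A_{G_n}g=0$ and $\partial_1y_1=w-\bar w-g$. Since $h/2\le L\le3\ell$, we have $-2\le y_1\le0$. Also $y_1=0$ where $\tau_j=0$. We claim that both
\[
(\tilde u,\tilde z)=(u+w,\ z+y_1\mathbf e_1+y_2\mathbf e_2)\qquad\text{and}\qquad(u+\bar w,\ z+y_2\mathbf e_2)
\]
are calibrated. Outside the left half of $S_1$, neither the field nor the jumps have changed. Inside, all components are bounded by $1$. The only jumps of $w$ are upward, at $\tau_j=0$, where $1+y_1=1$. The jumps of $\bar w$ in direction $\mathbf e_1$ are upward, and $z_1=1$. Its jumps in direction $\mathbf e_2$ occur where $L$ jumps and $\ell<\abs{\tau_j}<3\ell$. They have the sign $-\zeta\sgn\tau_j=y_2$. This proves the claim.

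With $\hat g=-\partial_2y_2$, the data of the two pairs are $\tilde f=f+\bar w+g+\hat g$ and $\tilde f-g$. They have the same cell averages, so Lemma~\ref{lem:cal} gives
\[
u_{\tilde f}=u+w,\qquad u_{A_{G_n}\tilde f}=u+\bar w.
\]
Parts 1 and 2 can be read off from the definitions. For part 3, note that $\abs{w-\bar w}=\lambda$ on a set of measure at least $2N\ell$. Both $w$ and $\bar w$ have variation $2N\lambda$ in direction $\mathbf e_1$. In addition, for each $j$ and each jump of $L$, the function $\bar w$ jumps by $\pm\lambda$ in direction $\mathbf e_2$ across a total area $4\ell$.
\end{proof}

\begin{lemma}[Hidden peaks]\label{lem:peaks}
There are bounded functions $W\ne0$ and $F$ on $\Omega$, depending only on $d$ and with $0<J(W)<\infty$, for which the following holds. Let $f\in\mathcal C$ belong to the pair $(u,z)$, with $u\in PCR_{G_n}$, and select $N$ cells of $G_n$ in the left half of $S_0$. Then there is a calibrated pair that agrees with $(u,z)$ outside these cells and whose datum $\tilde f$ satisfies, for $q<\infty$,
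\begin{gather*}
\norm{\tilde f-f}_{L^q}^q=Nh^{d-q}\norm F_{L^q}^q,\\
e^p_{G_n}(\tilde f)=(Nh^{d-p})^{1/p}\norm W_{L^p},\qquad e^J_{G_n}(\tilde f)=Nh^{d-2}J(W).
\end{gather*}
\end{lemma}
\begin{proof}
Let $I=(\frac15,\frac25)$. Let $\chi$ interpolate the values $0,1,-1,0$ linearly at $\frac1{10},\frac15,\frac25,\frac12$ and vanish elsewhere. The function $\one_{I^d}$ and the field with components $\chi(x_i)\prod_{j\ne i}\one_I(x_j)$ form a calibrated pair. Subtract from it its translate by $(\frac25,\dots,\frac25)$. This gives a calibrated pair $(W,Y)$ that vanishes near $\partial\Omega$, and its datum $F$ has mean zero.

On each selected cell $x_R+h\Omega$ add $h^{-1}W((x-x_R)/h)$ to $u$ and $Y((x-x_R)/h)$ to $z$. The resulting pair is calibrated, and its datum differs from $f$ by $h^{-1}F((x-x_R)/h)$ on these cells. Hence $A_{G_n}\tilde f=A_{G_n}f$, and Lemma~\ref{lem:cal} gives $u_{A_{G_n}\tilde f}=u$. The three identities follow by scaling.
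\end{proof}

\begin{proposition}\label{prop:perturb}
Let $(e,\beta)$ be as in Theorem~\ref{thm:main}, excluding $e=e^J$ when $d=1$. For $f\in\mathcal C$ and $\eta>0$ there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ with $u_f\in PCR_{G_n}$ there is $\tilde f\in\mathcal C$ such that
\[
\norm{\tilde f-f}_{L^2}\le\eta\qquad\text{and}\qquad e_{G_n}(\tilde f)\ge cn^{-\beta}.
\]
\end{proposition}
\begin{proof}
Strong convexity gives $e^E_G\ge\frac12(e^2_G)^2$, so we only need to treat $e^p$ and $e^J$. We realize each term in \eqref{eq:beta} separately. In each case we first fix a small $\kappa\in(0,1)$, depending on $f$ and $\eta$, and then take $n$ large. The hypotheses of the lemmas are then satisfied. Note that for $0<\gamma\le1$ the interval $[h^\gamma,2h^\gamma]$ contains an odd multiple of $h/2$.

\emph{Many small jumps.} Let $\gamma=\frac{q-1}{2q-1}$, so that $\gamma(2-1/q)=1/q'$. In Lemma~\ref{lem:layers} take
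\[
\ell\in[h^\gamma,2h^\gamma],\qquad\lambda=\kappa h^\gamma,\qquad N=\lfloor\kappa h^{-\gamma}\rfloor,\qquad K=\min\{1,d-1\}.
\]
Then $N\lambda\le\kappa$ and $\kappa/2\le N\ell\le2\kappa$, and
\[
\norm g_{L^q}\le12\kappa,\qquad\norm{\hat g}_{L^r}\le8(8\kappa)^{1/r}.
\]
The errors satisfy $e^p_{G_n}(\tilde f)\ge\kappa^{1+1/p}h^\gamma$ and, if $d\ge2$, $e^J_{G_n}(\tilde f)\ge2\kappa^2h^\gamma$.

\emph{One large jump.} In Lemma~\ref{lem:layers} take
\[
\ell\in[h^{1/q'},2h^{1/q'}],\qquad\lambda=\kappa,\qquad N=1,\qquad K=\lfloor\kappa\ell^{-1/q}\rfloor,
\]
except that $K=0$ if $d=1$. Then $N\lambda=\kappa$, $\norm g_{L^q}\le12\kappa$ and $\norm{\hat g}_{L^q}\le16\kappa$. We obtain $e^p_{G_n}(\tilde f)\ge\kappa h^{1/(pq')}$. If $d\ge2$ and $q<\infty$, we also obtain
\[
e^J_{G_n}(\tilde f)\ge2\kappa^2\ell^{1/q'}\ge2\kappa^2h^{1/(q')^2}.
\]
This is the second term of \eqref{eq:beta} for $p=q'$. For $q=\infty$ it is not needed, since $\beta_1=1/2$ is attained by the first construction.

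\emph{Peaks.} If $q<d$, take $N=\lfloor\kappa h^{q-d}\rfloor$ in Lemma~\ref{lem:peaks}. This number tends to infinity and is $o(h^{-d})$, so enough cells are available. Then $\norm{\tilde f-f}_{L^q}^q\le\kappa\norm F_{L^q}^q$, while
\[
e^p_{G_n}(\tilde f)\ge ch^{(q-p)/p},\qquad e^J_{G_n}(\tilde f)\ge ch^{q-2}=ch^{(q-q')/q'}.
\]

It remains to check the side conditions. In all three cases $\norm{\tilde f-f}_{L^2}\le\eta$ for small $\kappa$. If $q<\infty$, then $\norm{\tilde f-f}_{L^q}$ is small as well, so $\norm{\tilde f}_{L^q}<10$. If $q=\infty$, only the first two constructions occur. There $\abs{\tilde f}\le\abs f+\kappa$ outside $S_1$ and $\abs{\tilde f}\le1+13\kappa+8$ in $S_1$, so again $\norm{\tilde f}_{L^\infty}<10$ for small $\kappa$. Finally, the right halves of $I_0$ and $I_1$ serve as the intervals for the new pair, because the constant value on the right half of $S_1$ changes by at most $\kappa$. Hence $\tilde f\in\mathcal C$.
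\end{proof}

The excluded case needs a different example.

\begin{lemma}\label{lem:1d}
Let $d=1$, and let $(a,b)\subset(\frac13,\frac23)$ be a cell of $G_n$ with midpoint $t$. Let $\rho\in H^1(0,1)$ be nonincreasing on $[0,t]$ and nondecreasing on $[t,1]$, with
\[
\rho(0)=\rho(1)=1,\qquad\rho(t)=0,\qquad\rho(a)=\rho(b)=\nu<\tfrac13.
\]
Then $f=\sgn(\cdot-t)+\rho'$ satisfies $e^J_{G_n}(f)\ge2\nu$.
\end{lemma}
\begin{proof}
The pair $(\sgn(\cdot-t),1-\rho)$ is calibrated with datum $f$, so $J(u_f)=2$. Let $\sigma$ interpolate the values $0,\nu,\nu,0$ linearly at $0,a,b,1$. On $(a,b)$ put $\bar u=0$ and $\bar z=1$. Elsewhere put $\bar u=u_f+\sigma'$ and $\bar z=1-\rho+\sigma$. Then $\bar z$ is continuous, vanishes at $0$ and $1$, and takes values in $[0,1]$. The function $\bar u\in PCR_{G_n}$ takes the increasing values $-1+\nu/a$, $0$ and $1-\nu/(1-b)$. So $(\bar u,\bar z)$ is calibrated. Its datum equals $f$ outside $(a,b)$ and vanishes in $(a,b)$, where $f$ has mean zero. By Lemma~\ref{lem:cal}, $u_{A_{G_n}f}=\bar u$, and $J(u_f)-J(\bar u)=\nu/a+\nu/(1-b)\ge2\nu$.
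\end{proof}

We can now complete the proof of the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
Suppose first that Proposition~\ref{prop:perturb} applies. Part 2 is its special case $f=f_0$, since $u_{f_0}=0$ lies in every $PCR_{G_n}$.

For part 3, let $X$ be the closure of $\mathcal C$ in $L^2(\Omega)$. It is a nonempty complete metric space, and $\norm f_{L^q}\le10$ on $X$. Each $e_{G_n}$ is lower semicontinuous on $X$. For $e^p$ this follows from the $L^2$ continuity of $f\mapsto u_f$ and Fatou's lemma. The errors $e^J$ and $e^E$ are even continuous, because $J(u_f)=\langle f-u_f,u_f\rangle$. Therefore the sets
\[
U_m=\{f\in X\mid e_{G_n}(f)>\varepsilon_nn^{-\beta}\text{ for some }n\ge m\}
\]
are open in $X$. They are dense by Proposition~\ref{prop:perturb}: for $f\in\mathcal C$ we have $u_f\in PCR_{G_n}$ for arbitrarily large $n$, and eventually $\varepsilon_n<c$. By Baire's theorem there is an $f\in\bigcap_mU_m$, and this is the required datum.

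Now let $d=1$ and $e=e^J$. For part 2, use Lemma~\ref{lem:1d} with $\nu=h^{1/q'}/2$ and with $\rho$ affine between the points $0,a,t,b,1$. Then $\norm f_{L^q}\le5$ and $e^J_{G_n}(f)\ge h^{1/q'}$. For part 3, choose odd integers $n_1<n_2<\dots$ with $\varepsilon_{n_j}\le2^{-j}$, and put $h_j=1/n_j$. Let
\[
\rho(x)=c_0\abs{x-\tfrac12}+\sum_{j\ge1}2^{-j}h_j^{-1/q}\min\{\abs{x-\tfrac12},h_j/2\},
\]
where $c_0\in[1,2]$ is determined by $\rho(0)=1$. Then $f=\sgn(\cdot-\frac12)+\rho'$ satisfies $\norm f_{L^q}\le4$. For large $j$, Lemma~\ref{lem:1d} applies to the middle cell of $G_{n_j}$, with $2\nu\ge2^{-j}h_j^{1/q'}\ge\varepsilon_{n_j}n_j^{-1/q'}$.
\end{proof}

\begin{remark}
The restriction $q\ne d$ in the uniform bound of Theorem~\ref{thm:main} cannot be dropped. The datum $h^{-1}F((x-x_R)/h)$, supported in one cell, has $L^d$ norm $\norm F_{L^d}$ and error $e^p_{G_n}=h^{(d-p)/p}\norm W_{L^p}$. Together with \eqref{eq:est1}, this shows that for $p\le q=d$ the worst-case $L^p$ rate on large balls of $L^d$ is given by the second line of \eqref{eq:beta}. In the plane, therefore, every $f\in L^2$ has $L^2$ error $o(h^{1/4})$, although the error does not tend to zero uniformly on large balls of $L^2$.
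\end{remark}

\begin{remark}
No other method based on the cell averages has a better worst-case order. The data $f$ and $A_Gf$ have the same averages, and $\norm{A_Gf}_{L^q}\le\norm f_{L^q}$. Any method that approximates the minimizer or its total variation from these averages thus errs by at least $e^p_G(f)/2$ or $e^J_G(f)/2$, respectively, on one of the two data. For $3\le q<\infty$ the space $PCR_G$ itself would allow a better $L^2$ rate. Indeed, Jensen's inequality, \eqref{eq:elem} and Proposition~\ref{prop:omega} give $\norm{u_f-A_Gu_f}_{L^2}^2\le2\omega(2)=\mathcal O(h)$. In this range the loss is caused by averaging the datum.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{ACM} F.~Andreu-Vaillo, V.~Caselles and J.~M.~Maz\'on. \emph{Parabolic Quasilinear Equations Minimizing Linear Growth Functionals}. Birkh\"auser, 2004.
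\bibitem{BM} Y.~Baraud and G.~Maillard. Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852.
\bibitem{BNS} S.~Bartels, R.~H.~Nochetto and A.~J.~Salgado. A total variation diminishing interpolation operator and applications. \emph{Math. Comp.} 84 (2015), 2569--2587.
\bibitem{BC} Ph.~B\'enilan and M.~G.~Crandall. Completely accretive operators. In \emph{Semigroup Theory and Evolution Equations}, Dekker, 1991, 41--75.
\bibitem{BIM} K.~Bredies, J.~A.~Iglesias and G.~Mercier. Boundedness and unboundedness in total variation regularization. arXiv:2203.03264.
\bibitem{DM} O.~Dominguez and M.~Milman. Quantitative $\Gamma$-convergence: a variational extrapolation framework. arXiv:2610.06645.
\bibitem{Gra} M.~Grasmair. The equivalence of the taut string algorithm and BV-regularization. \emph{J. Math. Imaging Vision} 27 (2007), 59--66.
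\bibitem{KS} C.~Kirisits and E.~Setterqvist. On the ROF model in rectilinear anisotropy: piecewise constant approximation and universal minimality. arXiv:1910.05186. Statement numbers refer to the version with this title.
\bibitem{KSS} C.~Kirisits, E.~Setterqvist and O.~Scherzer. Preservation of piecewise constancy under TV regularization with rectilinear anisotropy. arXiv:1911.11454.
\bibitem{LMM} M.~{\L}asica, S.~Moll and P.~B.~Mucha. Total variation denoising in $l^1$ anisotropy. \emph{SIAM J. Imaging Sci.} 10 (2017), 1691--1723.
\bibitem{LS} M.~Latorre and S.~Segura de Le\'on. Existence and comparison results for an elliptic equation involving the $1$-Laplacian and $L^1$-data. arXiv:1607.06653.
\bibitem{MG} E.~Mammen and S.~van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.} 25 (1997), 387--413.
\bibitem{ROF} L.~I.~Rudin, S.~Osher and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60 (1992), 259--268.
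\bibitem{WL} J.~Wang and B.~J.~Lucier. Error bounds for finite-difference methods for Rudin--Osher--Fatemi image smoothing. \emph{SIAM J. Numer. Anal.} 49 (2011), 845--868.
\end{thebibliography}

\end{document}
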